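\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Silent Alarms and the Sphere-Packing Exponent in Universal Unequal Error Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a special message can be protected when eavesdroppers must be unable to tell it from ordinary traffic.
The ordinary codewords have composition $Q$ and rate $R$, and must be decoded over every discrete memoryless channel whose mutual information under $Q$ exceeds $R$.
The special message must be undetectable, without a secret key, through every channel whose mutual information is below $r$.
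For $0<r\le R$, we find its optimal error exponent, with a strong converse, on every channel that has positive transition probabilities and mutual information above $R$.
The answer is the sphere-packing exponent at rate $r$, with a constraint on the output distribution.
The constraint disappears for symmetric channels with uniform $Q$, and also when false alarms must vanish on every channel.
For $r>R$, not even a noiseless receiver can detect such a message.
We also treat alarms that carry a payload, and alarms hidden from one known eavesdropper.
\end{abstract}

\section{Introduction}

Moeini and Guill\'en i F\`abregas~\cite{MG} recently extended message-wise \emph{unequal error protection} to decoders that do not know the channel. In this problem one special message, which we call the alarm, needs much stronger protection than the others. Borade et al.~\cite{BNZ} had found its optimal exponent for a known channel. For an unknown discrete memoryless channel (DMC) $W:\mcl X\to\mcl Y$, the construction in~\cite{MG} attains
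\begin{equation}
\widehat{\mcl J}_\alpha\triangleq\min_{P\in\mcl P(\mcl Y)}\sum_x\alpha(x)D(P\|W(\cdot|x))
\end{equation}
even as the rate approaches capacity. Here $\alpha$ is the composition of the special codeword.

That decoder recognizes the alarm by comparing the output types of several subblocks. The test uses neither the channel nor the ordinary codebook, so anyone can run it. If $\alpha$ has full support, every eavesdropper whose channel has two distinct rows detects the alarm. A duress signal, however, is useful only if it goes unnoticed. We ask how much protection remains when the alarm has to be \emph{silent}.

A length-$n$ code has ordinary codewords $\bs x_1,\dots,\bs x_{\mathrm M_n}$ of composition $Q$, with $\frac1n\log\mathrm M_n\to R>0$. Let $\nu_n$ be the law of the codeword of a uniformly chosen ordinary message. To raise the alarm, the encoder privately draws its input from an arbitrary law $\mu_n$ on $\mcl X^n$. The code is public and there is no secret key. For each finite output alphabet there is a decoder, which returns an ordinary message or the alarm.

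On a DMC $W$, let $p_{\mathrm o}(W)$ be the average error probability of the ordinary messages, false alarms included. Let $p_{\mathrm s}(W)$ be the probability that the alarm is decoded as an ordinary message. We wish to maximize
\begin{equation}
E_{\mathrm s}(W)\triangleq\liminf_{n\to\infty}-\frac1n\log p_{\mathrm s}(W),
\end{equation}
and we define $E_{\mathrm o}(W)$ from $p_{\mathrm o}(W)$ in the same way.

For $R\le\Delta<H(Q)$, a sequence of codes is \emph{universal with threshold $\Delta$} if
\begin{equation}
p_{\mathrm o}(V)\to0\quad\text{whenever }I(Q,V)>\Delta.
\label{eq:universal}
\end{equation}
It is \emph{silent at level $r$} if, in total variation,
\begin{equation}
\|\mu_nG^n-\nu_nG^n\|\to0\quad\text{whenever }I(Q,G)<r.
\label{eq:silent}
\end{equation}
In both conditions, $V$ and $G$ range over all DMCs with input alphabet $\mcl X$ and any finite output alphabet. The choice $\Delta=R$ asks for reliable decoding wherever maximum mutual information (MMI) decoding of a random code provides it.

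In this paper, we determine the largest $E_{\mathrm s}(W)$ for $\Delta=R$ and $0<r\le R$, when $W$ has positive entries and $I(Q,W)>R$. It is the sphere-packing exponent at the eavesdroppers' level $r$, restricted to the output distributions that ordinary traffic can produce. The result holds below the critical rate as well as above it, and one sequence of codes is optimal for all such $W$. For $\Delta>R$, our bounds differ by $O(\sqrt{\Delta-R})$. We are not aware of earlier work on the error exponent of a special message under~\eqref{eq:silent}.

The achievability part builds on known ideas. Csisz\'ar~\cite{Cs} showed that several message classes can each attain their own random-coding exponent. For a known channel, Borade et al.~\cite[Sec.~III-C]{BNZ} separate $e^{nr}$ special messages from the ordinary ones by a first decoding stage that has the sphere-packing exponent. Our decoder adapts the erasure rule of Csisz\'ar and K\"orner~\cite[Ch.~10]{CK} (see also~\cite{Mo}) to two codebooks. Silence is obtained by soft covering~\cite{HV}, as in the stealth problem of Hou and Kramer~\cite{HK}, who study rates. Merhav~\cite{Me} found the exact random-coding exponents for testing the output of a codebook against an i.i.d.\ law.

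Our main contribution is the converse, which holds for every alarm law $\mu_n$, every ordinary codebook and every decoder satisfying the requirements above. It uses the output statistics of good codes~\cite{SV}, and the combination of Marton's inequality~\cite{Ma} with the Lipschitz property of output log-probabilities developed in~\cite{PV,PW}. A related concentration argument excludes a special bit at capacity in~\cite[Thm.~1]{BNZ}.

\emph{Notation:}
Logarithms are natural, except in Section~\ref{sec:num}. We write $\mcl P(\mcl Y)$ for the distributions on $\mcl Y$, $\hat P_{\bs x\bs y}$ for a joint type, $\mcl T^n(P)$ for a type class, and $I(P)$ for the mutual information of a joint distribution. An input law $Q$ and a channel $V$ give the output law $QV$ and the mutual information $I(Q,V)$. Total variation $\|\cdot\|$ takes values in $[0,1]$. For a law $P_n$ on $n$-sequences, $\bar P_n$ is the average of its $n$ marginals. A channel is \emph{positive} if all its entries are, and $[t]^+=\max\{t,0\}$. The compositions $Q$ and $\alpha$ have positive rational entries, and $n$ runs through the lengths for which they are types.

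\section{Code Construction}

An eavesdropper can test for any fixed special codeword. We therefore replace that codeword by a second codebook, just large enough to look random through every channel below level $r$. Fix $Q$, $\alpha$, $R\le\Delta$ and $r\ge0$.

\emph{Special message:}
Draw $\lceil e^{nr}\rceil$ words $\bs s_j$ independently and uniformly from $\mcl T^n(\alpha)$. The encoder raises the alarm by sending $\bs s_j$ for a uniformly chosen index $j$. For a silent alarm we take $\alpha=Q$.

\emph{Ordinary messages:}
Draw $\lceil e^{nR}\rceil$ words $\bs x_m$ uniformly from $\mcl T^n(Q)$, independently of each other and of the special words.

Given $\bs y$, the decoder computes
\begin{equation}
I_{\mathrm o}(\bs y)\triangleq\max_mI(\hat P_{\bs x_m\bs y}),\quad
I_{\mathrm s}(\bs y)\triangleq\max_jI(\hat P_{\bs s_j\bs y}).
\end{equation}
Under an ordinary message, the special words are independent of the output, so $I_{\mathrm s}$ is rarely much larger than $r$. Any excess is evidence for the alarm, and a parameter $\lambda\in[1,\infty]$ sets its weight. Put $\lambda_n=\lambda$ if $\lambda$ is finite, and $\lambda_n=\sqrt n$ otherwise. If
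\begin{equation}
I_{\mathrm o}(\bs y)>\Delta+\lambda_n[I_{\mathrm s}(\bs y)-r]^+,
\label{eq:decoder}
\end{equation}
the decoder returns the first ordinary message attaining $I_{\mathrm o}(\bs y)$. In all other cases it returns the alarm.

\section{Main Results}

For a DMC $W:\mcl X\to\mcl Y$, define
\begin{align}
E_{\mathrm{sp}}(r,\alpha)&\triangleq\min_{U:\,I(\alpha,U)\le r}D(U\|W|\alpha),\label{eq:sp}\\
E_\lambda(r,\alpha)&\triangleq\min_UD(U\|W|\alpha)+\lambda[I(\alpha,U)-r]^+,
\end{align}
where $U:\mcl X\to\mcl Y$. Thus $E_{\mathrm{sp}}$ is the sphere-packing exponent and $E_1$ is the random-coding exponent. Let $\mcl O_\Delta$ be the closure of
\begin{equation}
\{QV:\ V:\mcl X\to\mcl Y,\ I(Q,V)>\Delta\},
\end{equation}
the set of output distributions of ordinary traffic on channels where it must be decoded. Our exponent is
\begin{equation}
\mcl S_\Delta(r,\alpha)\triangleq
\min_{\substack{U:\,I(\alpha,U)\le r\\ \alpha U\in\mcl O_\Delta}}D(U\|W|\alpha),
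\label{eq:S}
\end{equation}
with $\min\emptyset=\infty$. Clearly $\mcl S_\Delta\ge E_{\mathrm{sp}}$. The first theorem describes what the construction achieves.

\begin{theorem}\label{thm:ach}
Fix $Q,\alpha$, $0<R\le\Delta<H(Q)$, $r\ge0$ and $\lambda\in[1,\infty]$. There is a sequence of codes, universal with threshold $\Delta$, with the following properties.
\begin{enumerate}
\item If $\lambda=\infty$, then for every DMC $W$,
\begin{equation}
E_{\mathrm s}(W)\ge\mcl S_\Delta(r,\alpha)+\Delta-R.
\label{eq:ach}
\end{equation}
\item If $\lambda<\infty$, then $E_{\mathrm s}(W)\ge E_\lambda(r,\alpha)+\Delta-R$ and $E_{\mathrm o}(W)\ge E_{1/\lambda}(\Delta,Q)$ for every DMC $W$.
\item If $\alpha=Q$ and $r\le R$, the codes are silent at level $r$.
\item MMI decoding recovers the index $j$ with vanishing error probability on every DMC $V$ with $I(\alpha,V)>r$.
\end{enumerate}
\end{theorem}

Since $I(\alpha,U)=0$ exactly when the rows of $U$ coincide, we have $E_{\mathrm{sp}}(0,\alpha)=\widehat{\mcl J}_\alpha$. At $r=0$, the bound~\eqref{eq:ach} is therefore at least the exponent $\widehat{\mcl J}_\alpha+\Delta-R$ of~\cite[Thm.~1]{MG}. We now state the converse.

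\begin{theorem}\label{thm:conv}
Let $W$ be positive and $0<r\le R\le\Delta<I(Q,W)$. Put $\gamma=\Delta-R$ and $L=-\log\min_{x,y}W(y|x)$. Consider any sequence of codes that is universal with threshold $\Delta$.
\begin{enumerate}
\item If it is silent at level $r$, then
\begin{equation}
E_{\mathrm s}(W)\le\mcl S_\Delta(r,Q)+\gamma+L\sqrt{2\gamma}.
\label{eq:conv}
\end{equation}
\item If $\Delta=R$ and $E_{\mathrm s}(W)>\mcl S_R(r,Q)$, then there is a DMC $G$ with $I(Q,G)<r$ and $\|\mu_nG^n-\nu_nG^n\|\to1$.
\end{enumerate}
\end{theorem}

The second part is a strong converse. Once the exponent exceeds $\mcl S_R(r,Q)$, some eavesdropper below level $r$ detects the alarm with vanishing error probabilities. For $\Delta=R$, the two theorems match.

\begin{corollary}\label{cor:exact}
Let $W$ be positive and $0<r\le R<I(Q,W)$. Among sequences of codes that are universal with threshold $R$ and silent at level $r$,
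\begin{equation}
\max E_{\mathrm s}(W)=\mcl S_R(r,Q).
\end{equation}
If the false-alarm probability must also vanish on every DMC, however noisy, the maximum is $E_{\mathrm{sp}}(r,Q)$. In each case, one sequence of codes attains the maximum for all such $W$.
\end{corollary}

The two maxima agree on symmetric channels.\footnote{As in~\cite{MG}, symmetry means that any two rows differ by a permutation, and so do any two columns.}

\begin{proposition}\label{prop:sym}
Let $W$ be positive and symmetric, $Q$ uniform and $\Delta<I(Q,W)$. Then $\mcl S_\Delta(r,Q)=E_{\mathrm{sp}}(r,Q)$ for every $r>0$.
\end{proposition}

At $r=R$, the exponent in Corollary~\ref{cor:exact} is still positive. It drops to zero as soon as the eavesdroppers include channels that can decode the ordinary messages.

\begin{proposition}\label{prop:cliff}
If a sequence of codes is universal with threshold $\Delta$ and silent at a level $r>\Delta$, then $\|\mu_n-\nu_n\|\to0$. Hence $p_{\mathrm o}(W)+p_{\mathrm s}(W)\ge1-o(1)$ on every DMC $W$.
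\end{proposition}

By the last part of Theorem~\ref{thm:ach}, the index that hides the alarm can also carry data. We say that the alarm \emph{carries a universal payload of rate $r$ and composition $\alpha$} if $\mu_n$ is the input law of a codebook with this rate and composition, whose equiprobable messages can be decoded with vanishing error probability on every DMC $V$ with $I(\alpha,V)>r$. The exponent $E_{\mathrm s}$ continues to count missed alarms only. A payload turns out to cost the same as silence.

\begin{theorem}\label{thm:payload}
Let $W$ be positive, $0<R<I(Q,W)$ and $0<r<H(\alpha)$. Consider sequences of codes, silent or not, that are universal with threshold $R$ and whose alarm carries a universal payload of rate $r$ and composition $\alpha$. The largest $E_{\mathrm s}(W)$ among them is $\mcl S_R(r,\alpha)$.
\end{theorem}

Finally, suppose that the alarm must be hidden from only one known channel $G$. Let $E^\star(G)$ be the supremum of $E_{\mathrm s}(W)$ over sequences of codes that are universal with threshold $R$ and satisfy $\|\mu_nG^n-\nu_nG^n\|\to0$. Write $U\preceq G$ if
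\begin{equation}
I(A;Y)\le I(A;Z)
\end{equation}
for every finite-valued $A$ such that $A-X-(Y,Z)$ is a Markov chain, where $X\sim Q$ and $Y,Z$ are the outputs of $U,G$. This is the less-noisy order~\cite{KM} at the fixed input law $Q$. For positive $W$, strict convexity gives a unique channel $U_r$ attaining $E_{\mathrm{sp}}(r,Q)$.

\begin{theorem}\label{thm:single}
Let $W$ be positive and let $G$ have linearly independent rows. Put $r=I(Q,G)$ and assume $0<r<R<I(Q,W)$.
\begin{enumerate}
\item $E^\star(G)\le D(U\|W|Q)$ if $U\preceq G$ and $QU\in\mcl O_R$.
\item $E^\star(G)\ge E_{\mathrm{sp}}(r,Q)$, with strict inequality if $U_r\not\preceq G$.
\end{enumerate}
In particular, when $QU_r\in\mcl O_R$, we have $E^\star(G)=E_{\mathrm{sp}}(r,Q)$ if and only if $U_r\preceq G$.
\end{theorem}

\begin{remark}
The ordinary messages need not give up their own exponent. In the setting of Corollary~\ref{cor:exact}, let $-\rho(t)$ be the right derivative of the convex function $E_{\mathrm{sp}}(t,Q)$. Since $E_\lambda(t,Q)=\min_{t'\ge t}\{E_{\mathrm{sp}}(t',Q)+\lambda(t'-t)\}$, it equals $E_{\mathrm{sp}}(t,Q)$ for $\lambda\ge\rho(t)$. With the channel-dependent choice $\lambda=\max\{1,\rho(r)\}$, Theorem~\ref{thm:ach} gives $E_{\mathrm s}(W)\ge E_{\mathrm{sp}}(r,Q)$ and $E_{\mathrm o}(W)>0$. If $\rho(r)\rho(R)\le1$, it also gives $E_{\mathrm o}(W)\ge E_{\mathrm{sp}}(R,Q)$.
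\end{remark}

\section{Numerical Examples}\label{sec:num}

In this section $Q$ is uniform, $\Delta=R$, and the unit is the bit. We write $h$ and $d$ for binary entropy and divergence.

Let $W$ be the binary symmetric channel $\mathrm{BSC}(0.11)$, and let $R=0.45$. For $r=1-h(q)\le R$ with $q<1/2$, the channel $U_r$ is $\mathrm{BSC}(q)$, and the optimal silent exponent is $d(q\|0.11)$. Table~\ref{tab} compares it with the random-coding exponent. The first column is the limit $r\downarrow0$, where we recover the value $\widehat{\mcl J}_Q$ of~\cite{MG}.

\begin{table}[h]
\centering
\caption{Optimal silent exponent and random-coding exponent for $\mathrm{BSC}(0.11)$.}
\label{tab}
\begin{tabular}{c|cccccc}
$q$ & 0.50 & 0.45 & 0.40 & 0.35 & 0.30 & 0.25\\ \hline
$r$ & 0 & 0.007 & 0.029 & 0.066 & 0.119 & 0.189\\
$\mcl S_R(r,Q)$ & 0.676 & 0.533 & 0.404 & 0.290 & 0.192 & 0.111\\
$E_1(r,Q)$ & 0.299 & 0.292 & 0.270 & 0.233 & 0.180 & 0.111
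\end{tabular}
\end{table}

By Theorem~\ref{thm:single}, the single eavesdropper $\mathrm{BSC}(q)$ costs as much as all channels below its level together. An erasure channel $G$ of the same capacity $r$ can cost less. Take $q=1/4$, so that $I(A;Z)=rI(A;X)$ with $r\approx0.189$. If $A$ is obtained from $X$ through a BSC whose crossover probability tends to $1/2$, then $I(A;Y)/I(A;X)\to(1-2q)^2=0.25$ under $U_r$. Hence $U_r\not\preceq G$. On the other hand, $\mathrm{BSC}(q')$ always satisfies $I(A;Y)\le(1-2q')^2I(A;X)$~\cite{AG}. Choosing $(1-2q')^2=r$ gives
\begin{equation}
0.111\approx d(\tfrac14\|0.11)<E^\star(G)\le d(q'\|0.11)\approx0.162.
\end{equation}

The output constraint in~\eqref{eq:S} can matter for asymmetric channels. Let $R=0.3$ and
\begin{equation}
W=\begin{pmatrix}0.9999&0.0001\\0.5&0.5\end{pmatrix},
\end{equation}
for which $I(Q,W)\approx0.311$. The normalized geometric mean of the rows is $T_0\approx(0.9901,0.0099)$, and
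\begin{equation}
\mcl S_R(0,Q)=\widehat{\mcl J}_Q+\min_{T\in\mcl O_R}D(T\|T_0).
\end{equation}
Every $T\in\mcl O_R$ has entropy at least $0.3$, so both its entries exceed $0.05$. This gives $\mcl S_R(0,Q)>0.54$, while $\widehat{\mcl J}_Q\approx0.486$.

We have not determined the exact silent exponent for $\Delta>R$, for channels $W$ with zero entries, or for a general single eavesdropper.

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
The decoder ignores the names of the output symbols, and each finite alphabet embeds in $\{1,\dots,\lceil\log n\rceil\}$ for large $n$. We work with this growing alphabet. The number $\tau_n$ of joint types is $e^{O(\log^2n)}$. We write $\lesssim$ for an inequality that holds up to a factor $e^{O(\log^2n)}$, uniformly in the joint type.

Let $\bs X$ be uniform on $\mcl T^n(Q)$, and let $P$ be a joint type with marginals $Q$ and $\hat P_{\bs y}$. By the usual bounds on type classes,
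\begin{equation}
p(P)\triangleq\mathbb P[\hat P_{\bs X\bs y}=P]
=\frac{|\mcl T^n(P)|}{|\mcl T^n(Q)|\,|\mcl T^n(P_Y)|}
\end{equation}
satisfies $e^{-nI(P)}\lesssim p(P)\lesssim e^{-nI(P)}$. Therefore
\begin{equation}
\mathbb P[I(\hat P_{\bs X\bs y})\ge t]\lesssim e^{-nt}.
\label{eq:tail}
\end{equation}
The same holds with $\alpha$ in place of $Q$.

In the \emph{ordinary experiment} of type $P$, we choose $m$ uniformly and then $\bs y$ uniformly subject to $\hat P_{\bs x_m\bs y}=P$. The \emph{special experiment} does the same with $\bs s_j$. For fixed codebooks, define:
\begin{itemize}
\item $a_1(P)$, the probability of not returning $m$ in the ordinary experiment;
\item $a_2(P)$, the probability of missing the alarm in the special experiment;
\item $a_3(P)$, the probability in the special experiment that MMI decoding among the special words does not return $j$;
\item $a_4(P)$ and $a_5(P)$, the total variation between the law of $\bs y$ and the uniform law on $\mcl T^n(P_Y)$, in the ordinary and special experiments respectively;
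\item $a_6(P)$, the probability that $I_{\mathrm s}(\bs y)>r+n^{-1/2}$ in the ordinary experiment.
\end{itemize}
We claim that, on average over the codebooks,
\begin{align}
a_1(P)&\lesssim e^{-n[I(P)-\Delta]^+/\lambda_n},\label{eq:a1}\\
a_2(P)&\lesssim e^{-n(\Delta-R+\lambda_n[I(P)-r]^+)},\label{eq:a2}\\
a_3(P)&\lesssim e^{-n(I(P)-r)},\label{eq:a3}\\
a_4(P)&\lesssim e^{-n(R-I(P))/2},\label{eq:a4}\\
a_5(P)&\lesssim e^{-n(r-I(P))/2},\label{eq:a5}\\
a_6(P)&\lesssim e^{-\sqrt n}.\label{eq:a6}
\end{align}

All words other than the transmitted one are independent of $\bs y$. Thus~\eqref{eq:a3} and~\eqref{eq:a6} follow from~\eqref{eq:tail} and the union bound. For~\eqref{eq:a1}, we may assume $I(P)>\Delta$. An error then requires either another ordinary word with empirical mutual information at least $I(P)$, or
\[
I_{\mathrm s}(\bs y)\ge r+(I(P)-\Delta)/\lambda_n.
\]
We apply~\eqref{eq:tail} to both events and use $\Delta\ge R$ and $\lambda_n\ge1$. In the special experiment $I_{\mathrm s}(\bs y)\ge I(P)$. A miss therefore requires $I_{\mathrm o}(\bs y)>\Delta+\lambda_n[I(P)-r]^+$, which gives~\eqref{eq:a2}.

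For~\eqref{eq:a4}, let $N(\bs y)$ count the ordinary messages with $\hat P_{\bs x_m\bs y}=P$. It is binomial with mean $\mathrm M_np(P)$. The law of $\bs y$ has density $N(\bs y)/\mathbb EN(\bs y)$ with respect to the uniform law on $\mcl T^n(P_Y)$. Hence
\begin{equation}
\mathbb E\,a_4(P)\le\frac{\sqrt{\operatorname{Var}N(\bs y)}}{2\,\mathbb EN(\bs y)}
\le\frac1{2\sqrt{\mathrm M_np(P)}}.
\label{eq:second}
\end{equation}
The proof of~\eqref{eq:a5} is identical.

There are at most $6\tau_n$ quantities $a_i(P)$. By Markov's inequality, some pair of codebooks makes each of them at most $7\tau_n$ times its mean. We fix such a pair, for which \eqref{eq:a1}--\eqref{eq:a6} hold for all $P$.

Now send a word of a given composition through a DMC $V$. The law $\pi_V$ of the joint type does not depend on the word. Given the joint type, the output is uniform, as in the experiments. Each error probability is thus the $\pi_V$-average of the corresponding $a_i\le1$. For composition $Q$, the law $\pi_V$ concentrates at $Q\times V$, and
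\begin{equation}
\pi_V(P)\le e^{-nD(P_{Y|X}\|V|Q)}.
\label{eq:pi}
\end{equation}
The same statements hold for $\alpha$.

If $I(Q,V)>\Delta$, then~\eqref{eq:a1} gives $p_{\mathrm o}(V)\to0$, because $n/\lambda_n$ grows faster than $\log^2n$. This is universality. Part~4 follows in the same way from~\eqref{eq:a3}. Part~2 follows by combining \eqref{eq:a1} and~\eqref{eq:a2} with~\eqref{eq:pi}.

For part~1, note that~\eqref{eq:decoder} implies $I_{\mathrm o}(\bs y)>\Delta$, and hence $\hat P_{\bs y}\in\mcl O_\Delta$. Since $\lambda_n\to\infty$, for every finite $\ell$ we obtain
\begin{multline}
E_{\mathrm s}(W)\ge\Delta-R\\
+\min_{U:\,\alpha U\in\mcl O_\Delta}\big\{D(U\|W|\alpha)+\ell[I(\alpha,U)-r]^+\big\}.
\end{multline}
By compactness and lower semicontinuity, the minimum tends to $\mcl S_\Delta(r,\alpha)$ as $\ell\to\infty$.

For part~3, let $u_n$ be uniform on $\mcl T^n(Q)$. Then $u_nG^n$ is the $\pi_G$-mixture of the uniform laws on the classes $\mcl T^n(P_Y)$. By~\eqref{eq:a4},
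\begin{equation}
\|\nu_nG^n-u_nG^n\|\le\sum_P\pi_G(P)a_4(P)\to0
\label{eq:cover}
\end{equation}
whenever $I(Q,G)<R$. By~\eqref{eq:a5}, the same holds for $\mu_n$ whenever $I(Q,G)<r$. The triangle inequality gives~\eqref{eq:silent}.
\end{proof}

The converses compare the alarm seen through a weak channel with ordinary traffic seen through a channel that barely supports it. Both laws are close to the same product law, so the decoder cannot keep them far apart. Two lemmas make this precise.

Let $B_t$ be the erasure channel that reveals its input with probability $t$. For a DMC $U$, let $U^{(t)}$ output both the output of $U$ and a conditionally independent output of $B_t$. As $t$ goes from $0$ to $1$, $I(Q,U^{(t)})$ moves continuously from $I(Q,U)$ to $H(Q)$.

\begin{lemma}\label{lem:flat}
Let $\nu_n$ be the input law of a codebook of composition $Q$ and rate $R$. Suppose that it can be decoded with vanishing average error probability on every DMC $V$ with $I(Q,V)>\Delta$, where $\Delta<H(Q)$. Then, for every DMC $U$,
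\[
D(\nu_nU^n\|(QU)^n)\le n\big(\max\{I(Q,U),\Delta\}-R\big)+o(n).
\]
\end{lemma}

\begin{proof}
Because all codewords have composition $Q$, the left side equals $nI(Q,U)-I(M;\bs Y)$, where $M$ is the message. If $I(Q,U)>\Delta$, Fano's inequality gives the claim, as in~\cite{SV}. Otherwise, for small $\epsilon>0$, choose $t$ with $I(Q,U^{(t)})=\Delta+\epsilon$. Apply the first case to $U^{(t)}$ and discard the second output, which cannot increase the divergence. Then let $\epsilon\downarrow0$.
\end{proof}

Call a sequence of laws $P_n$ on $\mcl Y^n$ \emph{$(T,\beta)$-flat} if $\bar P_n\to T$ and $H(P_n)\ge n(H(T)-\beta)-o(n)$. The identity
\begin{equation}
D(P_n\|T^n)=nH(\bar P_n)-H(P_n)+nD(\bar P_n\|T)
\label{eq:identity}
\end{equation}
shows that this holds whenever $\bar P_n\to T$ and $D(P_n\|T^n)\le n\beta+o(n)$.

\begin{lemma}\label{lem:transfer}
Let $W$ be positive, let the codes be universal with threshold $\Delta$, and let $\gamma,L$ be as in Theorem~\ref{thm:conv}. Suppose that $T\in\mcl O_\Delta$ and that, along a subsequence, $P_n$ is $(T,\beta)$-flat with $D(P_n\|\mu_nW^n)\le nF+o(n)$. Then
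\begin{equation}
E_{\mathrm s}(W)\le F+\gamma+L\big(\sqrt{\gamma/2}+\sqrt{\beta/2}\big).
\end{equation}
If the false-alarm probability vanishes on every DMC, this holds for every $T\in\mcl P(\mcl Y)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Choose $V:\mcl X\to\mcl Y$ with $I(Q,V)>\Delta$ and $\|QV-T\|\le\epsilon$. Mixing each row with $QV$ preserves the output law, so we may also assume $I(Q,V)\le\Delta+\epsilon$. By Lemma~\ref{lem:flat}, $P_n'\triangleq\nu_nV^n$ is $(QV,\gamma+\epsilon)$-flat. Let $\mcl D_n$ be the set of outputs decoded as ordinary messages. By universality, $P_n'(\mcl D_n)\to1$.

If false alarms vanish on every DMC and $T$ is arbitrary, we instead let all rows of $V$ equal $T$. Then $P_n'=T^n$ has the same two properties. In either case, data processing gives
\begin{equation}
P_n'(\mcl D_n)\log\frac1{p_{\mathrm s}(W)}\le D(P_n'\|\mu_nW^n)+\log2.
\label{eq:dpi}
\end{equation}

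Let $\bar d(P,P')$ be the least expected fraction of differing coordinates over all couplings of $P$ and $P'$. It is a metric, and $\bar d(T_1^n,T_2^n)\le\|T_1-T_2\|$. Marton's inequality~\cite{Ma} states that $\bar d(P,P')\le\sqrt{D(P\|P')/(2n)}$ when $P'$ is a product law. We compare each of $P_n$ and $P_n'$ with the $n$th power of its average marginal. By~\eqref{eq:identity} and the triangle inequality,
\begin{equation}
\bar d(P_n,P_n')\le\sqrt{\beta/2}+\epsilon+\sqrt{(\gamma+\epsilon)/2}+o(1).
\label{eq:dbar}
\end{equation}

Changing one symbol of $\bs y$ changes every $W^n(\bs y|\bs x)$ by a factor of at most $e^L$. It therefore changes $f(\bs y)\triangleq-\log(\mu_nW^n)(\bs y)$ by at most $L$. Since $D(P\|\mu_nW^n)=\mathbb E_Pf-H(P)$,
\begin{multline}
D(P_n'\|\mu_nW^n)\le D(P_n\|\mu_nW^n)\\
+H(P_n)-H(P_n')+nL\,\bar d(P_n,P_n').
\label{eq:lip}
\end{multline}
Moreover, $H(P_n)\le nH(\bar P_n)$, so
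\[
H(P_n)-H(P_n')\le n\big(H(T)-H(QV)+\gamma+\epsilon\big)+o(n).
\]
We combine this with \eqref{eq:dpi}--\eqref{eq:lip}, divide by $n$, pass to the limit along the subsequence, and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $U$ be any channel with $I(Q,U)<r$ and $T\triangleq QU\in\mcl O_\Delta$. The infimum of $D(U\|W|Q)$ over such channels is $\mcl S_\Delta(r,Q)$. Indeed, mixing a minimizer of~\eqref{eq:S} with a small amount of its own output law makes the information constraint strict, since $r>0$.

Choose $t>0$ so small that $G\triangleq U^{(t)}$ satisfies $I(Q,G)<r$. Suppose that, for some $c\in(0,1)$,
\begin{equation}
\|\mu_nG^n-\nu_nG^n\|\le1-c
\label{eq:overlap}
\end{equation}
along a subsequence. We will show that
\begin{equation}
E_{\mathrm s}(W)\le D(U\|W|Q)+\gamma+L\sqrt{\gamma/2}\,\big(1+c^{-1/2}\big).
\label{eq:goal}
\end{equation}

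Let $\bs S\sim\mu_n$, and let $(\bs Y,\bs B)$ be its output through $G$. Let $(\bs Y',\bs B')\sim\nu_nG^n$. By~\eqref{eq:overlap}, we can couple them so that
\[
\mcl A\triangleq\{(\bs Y,\bs B)=(\bs Y',\bs B')\}
\]
has probability at least $c$. Let $P_n$ be the law of $\bs Y$ given $\mcl A$.

By Chebyshev's inequality, each letter $x$ occurs $nt\hat P_{\bs S}(x)+o(n)$ times in $\bs B$ and $ntQ(x)+o(n)$ times in $\bs B'$, with probability tending to one. Likewise, $\hat P_{\bs S\bs Y}-\hat P_{\bs S}\times U\to0$ in probability. These statements survive conditioning on an event of probability at least $c$. Hence, given $\mcl A$,
\begin{equation}
\hat P_{\bs S\bs Y}\to Q\times U\quad\text{in probability.}
\label{eq:type}
\end{equation}
In particular, $\bar P_n\to T$.

The law $P_n$ is also that of $\bs Y'$ given $\mcl A$. Conditioning on the indicator of $\mcl A$ raises the average divergence from $T^n$ by $I(1_{\mcl A};\bs Y')\le\log2$. Since $I(Q,U)<\Delta$, Lemma~\ref{lem:flat} gives
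\[
c\,D(P_n\|T^n)\le D(\nu_nU^n\|T^n)+\log2\le n\gamma+o(n).
\]
Thus $P_n$ is $(T,\gamma/c)$-flat.

The conditional law of $(\bs S,\bs Y)$ given $\mcl A$ is at most $\mu_n(\bs s)U^n(\bs y|\bs s)/c$ at every point. By data processing,
\begin{align}
D(P_n\|\mu_nW^n)
&\le\log\frac1c+\mathbb E\left[\log\frac{U^n(\bs Y|\bs S)}{W^n(\bs Y|\bs S)}\,\middle|\,\mcl A\right]\nonumber\\
&=nD(U\|W|Q)+o(n).
\end{align}
The last step uses~\eqref{eq:type} and the boundedness of $\log(U/W)$ on the support of $U$. Lemma~\ref{lem:transfer} now yields~\eqref{eq:goal}.

If the codes are silent, then~\eqref{eq:overlap} holds for every $c<1$ and every such $U$, which proves part~1. For part~2, we have $\gamma=0$ and can choose $U$ with $D(U\|W|Q)<E_{\mathrm s}(W)$. Then~\eqref{eq:goal} fails for every $c$, so the total variation tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The first claim follows from Theorem~\ref{thm:conv} and from Theorem~\ref{thm:ach} with $\alpha=Q$, $\Delta=R$ and $\lambda=\infty$.

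For the second claim, keep the same codebooks. Return the alarm if $I_{\mathrm s}(\bs y)>r+n^{-1/2}$, and use MMI decoding among the ordinary words otherwise. By~\eqref{eq:a6}, false alarms vanish on every DMC. Every MMI error is also an error of~\eqref{eq:decoder}, so the codes remain universal. A miss requires $I(\hat P_{\bs s_j\bs y})\le r+n^{-1/2}$, and~\eqref{eq:pi} gives $E_{\mathrm s}(W)\ge E_{\mathrm{sp}}(r,Q)$. Conversely, the last assertion of Lemma~\ref{lem:transfer} lets us repeat the proof of Theorem~\ref{thm:conv} without the condition $QU\in\mcl O_R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
The uniform output law equals $QW$ and so lies in $\mcl O_\Delta$. It suffices to find a minimizer of~\eqref{eq:sp} with uniform output. If $r\ge I(Q,W)$, we take $W$ itself. Otherwise, choose $\theta\in(0,1)$ so that $U(y|x)\propto W(y|x)^\theta$ has $I(Q,U)=r$. This channel is symmetric, so $QU$ is uniform. It follows that
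\[
\log\frac{U(y|x)}{W(y|x)}+\frac{1-\theta}\theta\log\frac{U(y|x)}{QU(y)}
\]
does not depend on $y$. Hence $U$ is a stationary point of the convex function $D(\cdot\|W|Q)+\frac{1-\theta}\theta I(Q,\cdot)$ on the set of channels. It minimizes this function, and therefore attains~\eqref{eq:sp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cliff}]
Choose $t_0<t_1<1$ with $\Delta<t_0H(Q)$ and $t_1H(Q)<r$. Let $\bs Z$ be the output of $B_{t_1}$. Keeping each of its unerased symbols with probability $t_0/t_1$ produces an output $\bs Z_0$ of $B_{t_0}$. Let $\hat{\bs X}$ be the ordinary codeword decoded from $\bs Z_0$, or $\bs x_1$ if the decoder returns the alarm. Let $\mcl F$ be the event that $\hat{\bs X}$ disagrees with some unerased symbol of $\bs Z$.

Under ordinary traffic, $\hat{\bs X}$ equals the input with probability tending to one. Thus $\mathbb P[\mcl F]\to0$, and the law of $\hat{\bs X}$ is within $o(1)$ of $\nu_n$. Both $\hat{\bs X}$ and $\mcl F$ are randomized functions of $\bs Z$. By silence, these two conclusions also hold when the input is $\bs S\sim\mu_n$.

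Given $(\bs S,\bs Z_0)$, each position is unerased in $\bs Z$ with probability at least $t_1-t_0$. Therefore
\[
(t_1-t_0)\,\mathbb P[\bs S\ne\hat{\bs X}]\le\mathbb P[\mcl F]\to0,
\]
and $\|\mu_n-\nu_n\|\to0$. Finally, $p_{\mathrm o}(W)+p_{\mathrm s}(W)\ge1-\|\mu_n-\nu_n\|$ for every channel and decoder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:payload}]
Achievability follows from parts~1 and~4 of Theorem~\ref{thm:ach}. For the converse, let $U$ attain $\mcl S_R(r,\alpha)$. Apply Lemma~\ref{lem:flat} to the payload codebook, whose rate and threshold both equal $r$. It shows that $P_n=\mu_nU^n$ is $(\alpha U,0)$-flat. By data processing, $D(P_n\|\mu_nW^n)\le nD(U\|W|\alpha)$. Lemma~\ref{lem:transfer} with $\beta=\gamma=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We begin with part~1. Let $\bs S\sim\mu_n$, and let $\bs Y$ and $\bs Z$ be its conditionally independent outputs through $U$ and $G$. Silence gives $\bar\mu_nG\to QG$. Since the rows of $G$ are linearly independent, $\bar\mu_n\to Q$.

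The entropies of two laws on $\mcl Z^n$ at total variation $\delta$ differ by at most $n\delta\log|\mcl Z|+\log2$. Hence silence and Lemma~\ref{lem:flat} give
\begin{equation}
H(\bs Z)\ge nH(QG)-o(n).
\label{eq:HZ}
\end{equation}
Let $g(P)=H(PG)-H(PU)$ for $P\in\mcl P(\mcl X)$, and let $\bar g$ be its upper concave envelope. The condition $U\preceq G$ says exactly that $\bar g(Q)=g(Q)$. Put $A_i=(Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_n)$, so that $A_i-S_i-(Y_i,Z_i)$ is a Markov chain. Telescoping as in~\cite{CK78}, and then using concavity,
\begin{align}
H(\bs Z)-H(\bs Y)&=\sum_{i=1}^n\big[H(Z_i|A_i)-H(Y_i|A_i)\big]\nonumber\\
&\le n\bar g(\bar\mu_n)=ng(Q)+o(n).
\end{align}
The last step uses the continuity of $\bar g$ at the interior point $Q$. Together with~\eqref{eq:HZ}, this shows that $\mu_nU^n$ is $(QU,0)$-flat. Also,
\[
D(\mu_nU^n\|\mu_nW^n)\le nD(U\|W|\bar\mu_n).
\]
Lemma~\ref{lem:transfer} now gives part~1.

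The weak inequality in part~2 follows from Theorem~\ref{thm:ach} at levels $r'\downarrow r$, by continuity of $E_{\mathrm{sp}}$. Suppose now that $U_r\not\preceq G$, and let $P_{AX}$ be a joint law for which $I(A;Y)>I(A;Z)$ under $U_r$ and $G$. We give the special codebook a second layer.

Fix $\epsilon>0$, and put $r_1=I(A;Z)+\epsilon$ and $r_2=r+2\epsilon$. Choose joint types converging to $P_{AX}$ with $X$-marginal $Q$. Draw $N_1=\lceil e^{nr_1}\rceil$ centers $\bs a_i$ independently and uniformly from the type class of $A$. For each center, draw $N_2=\lceil e^{n(r_2-r_1)}\rceil$ words $\bs s_{ij}$ independently and uniformly from its conditional type class. The alarm is a uniformly chosen $\bs s_{ij}$. The ordinary codebook is that of Theorem~\ref{thm:ach} with $\Delta=R$. The decoder returns the alarm if
\[
\max_iI(\hat P_{\bs a_i\bs y})>r_1+\epsilon
\quad\text{or}\quad
\max_{i,j}I(\hat P_{\bs s_{ij}\bs y})>r_2+\epsilon,
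\]
and otherwise uses MMI decoding among the ordinary words.

Each center and each special word is uniform on its type class. By~\eqref{eq:tail}, the false-alarm probability in the ordinary experiment, summed over all joint types, has mean $\lesssim e^{-n\epsilon}$.

To check silence, fix a joint type $P$ of $(\bs a,\bs s,\bs z)$. Let $N(\bs z)$ count the pairs $(i,j)$ for which $(\bs a_i,\bs s_{ij},\bs z)$ has type $P$. Let $p_1$ be the probability that a center has the required joint type with $\bs z$. Given this, let $p_2$ be the probability that a given word of that center completes the type $P$. Then $p_1=e^{-nI_P(A;Z)+o(n)}$ and $p_1p_2=e^{-nI_P(A,X;Z)+o(n)}$. Different centers contribute independently, so
\begin{equation}
\frac{\operatorname{Var}N(\bs z)}{(\mathbb EN(\bs z))^2}\le\frac1{N_1p_1}+\frac1{N_1N_2p_1p_2}.
\end{equation}
The right side vanishes uniformly for $P$ in a small neighborhood of $P_{AX}\times G$, where the joint type concentrates. As in~\eqref{eq:second} and~\eqref{eq:cover}, we obtain $\mathbb E\|\mu_nG^n-u_nG^n\|\to0$.

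We can therefore fix special codebooks for which both this distance and the summed false-alarm probability vanish. The resulting codes are universal with threshold $R$. By~\eqref{eq:cover}, they also satisfy $\|\mu_nG^n-\nu_nG^n\|\to0$.

A miss requires both tests to fail for the transmitted pair $(\bs a_i,\bs s_{ij})$. Counting types and then letting $\epsilon\downarrow0$, we obtain by compactness
\begin{equation}
E^\star(G)\ge\min_{\substack{V_{Y|AX}:\ I(X;Y)\le r\\ I(A;Y)\le I(A;Z)}}D(V\|W|P_{AX}).
\label{eq:twolayer}
\end{equation}
Let $\bar V$ be the channel from $X$ to $Y$ induced by a feasible $V$. Then
\[
D(V\|W|P_{AX})=I(A;Y|X)+D(\bar V\|W|Q)\ge E_{\mathrm{sp}}(r,Q).
\]
Equality would force $\bar V=U_r$ and the Markov chain $A-X-Y$. By the choice of $P_{AX}$, this violates the second constraint in~\eqref{eq:twolayer}. Since the minimum is attained, it is strictly larger than $E_{\mathrm{sp}}(r,Q)$.
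\end{proof}

\end{document}
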